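\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathbf{R}_T}
\newcommand{\W}{\mathbf{W}}
\newcommand{\tO}{\tilde{\mathrm{O}}}
\newcommand{\uv}{\overline{v}}
\newcommand{\lv}{\underline{v}}

\title{The Optimal Additive Regret Term for the\\ Multinomial Logit Contextual Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
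We study the multinomial logit (MNL) contextual bandit. In each of $T$ rounds a seller offers at most $K$ products, whose utilities are linear in $d$ attributes with an unknown coefficient vector of norm at most $S$. The best known regret guarantees have the form $\tO(d\sqrt{T}+\kappa d^2)$, where the curvature constant $\kappa$ can be exponential in $S$. The first term is known to be optimal. We determine the second. Let $\chi=\max\{1,\min\{\kappa/K,\sqrt{e^S/K}\}\}$. For unit prices, we show that a tractable optimistic algorithm has regret $\tO(d\sqrt{T}+\chi d^2)$, and that $T$ can be replaced by the total variance of the revenue. A randomized variant has expected regret $\tO(d\sqrt{T}+\chi d^2)$ for arbitrary prices. When the parameter set is a ball, this reduces $\kappa$ to at most $1+\sqrt{\kappa/K}$, which is an improvement even for the logistic bandit. We also prove a lower bound of order $\min\{T,\,d\sqrt{T}+\chi d^2/\log^5\chi\}$ for every $T$, provided $\chi\ge12$ and $d\ge 12\log^3\chi$.
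\end{abstract}

\section{Introduction}\label{sec:intro}
A retailer with a large catalogue can display only a few products to each consumer. When demand is unknown, every display has two purposes: it earns revenue, and it reveals something about preferences. If preferences depend on product attributes, what is learned about one product carries over to the others. Learning is nevertheless slow when purchases are rare, because a consumer who buys nothing says little about which products would have sold.

The MNL contextual bandit models this problem. There are $N$ products, each with an attribute vector $x\in\mathbb{R}^d$ that may change over time. The mean utility of a product is $x^\top\theta_*$, where $\theta_*$ is unknown and $\|\theta_*\|\le S$. The retailer offers at most $K$ products per round and aims to maximize revenue over $T$ rounds. For this model, \citet{ata} state the regret bound
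\begin{equation}\label{eq:old}
\tO\big(d\sqrt{T}+\kappa d^2\big),
\end{equation}
where $1/\kappa$ is the smallest slope of the choice probabilities. They ask whether the dependence on $\kappa$ can be improved, and they ask for a lower bound on it. We answer both questions.

Below we review the literature, explain the role of $\kappa$, state our contributions, and compare them with the closest results.

\subsection{Related literature}
Learning under the MNL model without attributes is studied by \citet{rss} and \citet{aagz}. With attributes, \citet{oi} obtain regret $\tO(\kappa d\sqrt{T})$. For the logistic bandit ($K=1$), \citet{faury20} moved $\kappa$ into an additive term $\kappa d^2$. The leading term and the polynomial factors in $S$ were then sharpened by \citet{abeille}, \citet{faury22} and \citet{lyj}. For general $K$, the corresponding developments are due to \citet{ata}, \citet{pg} and \citet{lo24,lo25}. On general sets of products, the additive term in all of these works is at least linear in $\kappa$.

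Other results trade dependence on $d$ or $\kappa$ for dependence on $N$. \citet{hbz} and \citet{zhsbz} obtain a leading term $\sqrt{dT\log N}$ with an additive term linear in $\kappa$; see also \citet{bl} for $K=1$. \citet{zl} avoid $\kappa$ at the cost of polynomial factors in $N$ and $K$. These bounds can be better than ours for small catalogues. Like~\eqref{eq:old}, our bounds do not depend on $N$.

\subsection{On the parameter $\kappa$}\label{sec:kappa}
Take $K=1$ and let the parameter range over the ball of radius $S$. Then $\kappa$ is of order $e^S$, and the second term of~\eqref{eq:old} dominates until $T\approx d^2e^{2S}$. This term treats every uncertain product as if it sold with probability $e^{-S}$.

The following informal picture explains why that is too pessimistic. Products with utility near $-S$ all point in nearly the same direction, so poor sales of some of them discredit the others. To remain uncertain, products must be spread out, and this raises their utility. More precisely, let $\bar x$ be the average of the past disappointing products, and let $x$ be a new product with $x^\top\theta\ge0$ for some plausible $\theta$. If the reflection $2\bar x-x$ lies in the unit ball, then
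\[
2\bar x^\top\theta=(2\bar x-x)^\top\theta+x^\top\theta\ge -S .
\]
Thus $\theta$ predicts a past sales rate of order at least $e^{-S/2}$, and it can be refuted on the time scale $e^{S/2}\approx\sqrt{\kappa}$. If the reflection lies outside the ball, then moving the average towards $x$ shortens $\bar x$, which cannot continue for long. Lemma~\ref{lem:hidden} makes this argument rigorous.

\subsection{Contributions}
For $k\ge1$ define
\begin{equation}\label{eq:chi}
\chi_k:=\max\Big\{1,\ \min\Big\{\frac{\kappa}{k},\ \sqrt{\frac{e^S}{k}}\Big\}\Big\}.
\end{equation}
For unit prices, which is the setting of~\eqref{eq:old}, Theorem~\ref{thm:upper} replaces $\kappa d^2$ by $\chi_Kd^2$ and retains the best known leading term. The algorithm solves only convex programs and does not need to know $\kappa$. Theorem~\ref{thm:lower} shows that $\chi_Kd^2$ is optimal up to logarithmic factors. This covers both branches of the minimum in~\eqref{eq:chi}, as well as the dependence on $d$ and $K$. Theorem~\ref{thm:prices} attains the same minimax rate for arbitrary prices.

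\subsection{Comparison with notable prior works}
\noindent\textbf{Comparison with \citet{ata}.} We work under their assumptions and improve the additive term of their Theorem~1 by the factor $\kappa/\chi_K$. \citet{lo24} report errors in the proof of that theorem. Our proofs do not use it or its lemmas.

\smallskip\noindent\textbf{Comparison with \citet{lo24,lo25}.} To our knowledge, the strongest guarantee that is free of $N$ is the bound $\tO(d\sqrt{\Sigma_T}+\kappa' d^2)$ of \citet{lo25}. Here $\Sigma_T$ is the total revenue variance, and $\kappa'\ge\kappa$ is a variant of $\kappa$ that can be of order $K^2e^{3S}$. We obtain the same leading term. In place of $\kappa'$ we have at most $1+\sqrt{e^S/K}$ for unit prices, and at most $e^{S/2}$ for arbitrary prices. Their online algorithms have constant cost per round, whereas ours revisit past data. The lower bounds of \citet{lo24} concern the leading term.

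\smallskip\noindent\textbf{Comparison with \citet{abeille}.} For $K=1$ they show that the additive term is free of $\kappa$ on favorable sets of products, such as the full unit ball. Their bound for general sets is of order $\kappa d^2$. Our improvement holds for every set.

\smallskip\noindent\textbf{Comparison with earlier lower bounds.} \citet{dmv} rule out logistic regret bounds that are polynomial in $d$, polynomially sublinear in $T$ and uniform in $S$. \citet{jun} show that a $\kappa$-dependent burn-in can be necessary in pure exploration. \citet{bakh} prove that the eluder dimension of the logistic model is exponential in $S$. Their bound already compares the slopes at utilities $0$ and $-S/2$, but it yields the factor $e^{S/4300}$ and is not a regret bound. None of these results gives the order of the additive regret term.

\section{Preliminaries}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_{\W}=\sqrt{x^\top\W x}$, $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. Logarithms are natural unless a base is shown. The notation $\tO$ hides factors polylogarithmic in $T$, $S$ and $1/\delta$; when quoting earlier work we also suppress $\log K$ and powers of $S$. We will often use
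\[
\psi(z):=\Big(\frac{|z|}{2+|z|}\Big)^2,
\]
which increases with $|z|$, is at most $1$, and has $\psi(1)=1/9$.

\subsection{Model setting}
\paragraph{Rewards model:} In round $t$ the platform sees attributes $x_{t,i}\in\mathbb{R}^d$ and prices $p_{t,i}\in[0,1]$ for $i\in[N]$. These may depend on the past in any way. We speak of \emph{unit prices} if all $p_{t,i}=1$. The platform offers $\Q_t\in\A:=\{\Q\subseteq[N]:|\Q|\le K\}$ and observes a choice $i_t\in\Q_t\cup\{0\}$, where $0$ means no purchase. With $x_{t,0}=0$, let
\[
\mu_{t,i}(\Q,\theta):=\frac{\exp(x_{t,i}^\top\theta)}{1+\sum_{j\in\Q}\exp(x_{t,j}^\top\theta)},\qquad i\in\Q\cup\{0\}.
\]
Given everything that precedes the choice, $i_t=i$ with probability $\mu_{t,i}:=\mu_{t,i}(\Q_t,\theta_*)$. We call $v_{t,i}:=\exp(x_{t,i}^\top\theta_*)$ the \emph{attraction} of item $i$, so that $\mu_{t,i}=\mu_{t,0}v_{t,i}$.

Under an attraction vector $u$, the expected revenue is $r_t(\Q;u):=\sum_{i\in\Q}p_{t,i}u_i/(1+\sum_{i\in\Q}u_i)$. For every real $z$,
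\begin{equation}\label{eq:threshold}
r_t(\Q;u)-z=\frac{\sum_{i\in\Q}u_i(p_{t,i}-z)-z}{1+\sum_{i\in\Q}u_i}.
\end{equation}

\paragraph{Regret:} Let $r_t(\Q):=r_t(\Q;v_t)$ and $r_t^*:=\max_{\Q\in\A}r_t(\Q)$. The regret and the total revenue variance are
\[
\Reg:=\sum_{t=1}^T\big[r_t^*-r_t(\Q_t)\big],\qquad
\Sigma_T:=\sum_{t=1}^T\Big[\sum_{i\in\Q_t}\mu_{t,i}p_{t,i}^2-r_t(\Q_t)^2\Big]\le\frac T4 .
\]

\subsection{Assumptions}
\begin{assumption}\label{as:bounded}
$\theta_*\in\Theta\subseteq\Ball:=\{\theta:\|\theta\|\le S\}$, and $\|x_{t,i}\|\le1$ for all $t,i$. The platform knows $S>0$ and $T$.
\end{assumption}
\begin{assumption}\label{as:kappa}
$\mu_{t,i}(\Q,\theta)(1-\mu_{t,i}(\Q,\theta))\ge1/\kappa$ for all $t$, $\Q\in\A$, $i\in\Q$ and $\theta\in\Theta$.\footnote{\citet{ata} write the infimum over $\theta\in\mathbb{R}^d$. It has to be restricted to $\Theta$ for $\kappa$ to be finite.}
\end{assumption}
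The upper bounds use Assumption~\ref{as:kappa} only through its consequence $v_{t,i}\ge1/\kappa$. All results remain valid with $\kappa=\infty$, that is, without this assumption.

\subsection{Maximum likelihood estimate}
The negative log-likelihood before round $t$ is the convex function
\[
\Loss_t(\theta):=-\sum_{s<t}\log\mu_{s,i_s}(\Q_s,\theta).
\]
Let $\hat\theta_t$ minimize it over $\Ball$.

\subsection{Confidence sets}\label{sec:conf}
Fix $\delta\in(0,1]$. Following \citet{abeille} and \citet{lyj}, we use a sublevel set of the loss:
\begin{equation}\label{eq:conf}
E_t:=\{\theta\in\Ball:\Loss_t(\theta)\le\Loss_t(\hat\theta_t)+\beta\},\qquad
\beta:=2d\log(1+2ST)+2\log(1/\delta)+4 .
\end{equation}
This set is convex and compact. It gives the attraction bounds
\begin{equation}\label{eq:ucb}
\uv_{t,i}:=\max_{\theta\in E_t}\exp(x_{t,i}^\top\theta),\qquad
\lv_{t,i}:=\min_{\theta\in E_t}\exp(x_{t,i}^\top\theta).
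\end{equation}
Write $h_t(\theta):=\sum_{i\in\Q_t\cup\{0\}}\big(\sqrt{\mu_{t,i}(\Q_t,\theta)}-\sqrt{\mu_{t,i}}\big)^2$ for the squared Hellinger distance. Let $\G$ be the event that, for all $t\le T$,
\begin{equation}\label{eq:good}
\theta_*\in E_t\qquad\text{and}\qquad\sum_{s<t}h_s(\theta)\le2\beta\quad\text{for all }\theta\in E_t .
\end{equation}
Appendix~\ref{app:conf} shows that $\Prob(\G)\ge1-\delta$ under any policy.

\section{Algorithm}
Algorithm~\ref{alg:ucb} offers the assortment that would be best if each item had its largest plausible attraction. This item-wise optimism is standard \citep{aagz,oi,lo25}. The improvement comes from its analysis.

\begin{algorithm}[ht]
\caption{Item-wise optimism}\label{alg:ucb}
\textbf{Input:} $S$, $K$, $T$, $\delta$. \textbf{For} $t=1,\dots,T$:
\begin{enumerate}
\item Observe the attributes and prices, and compute $\uv_{t,i}$ for $i\in[N]$ from~\eqref{eq:conf} and~\eqref{eq:ucb}.
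\item Offer a maximizer $\Q_t$ of $r_t(\Q;\uv_t)$ over $\Q\in\A$, and observe $i_t$.
\end{enumerate}
\end{algorithm}

\begin{remark}[Tractable decision-making]
Step 1 consists of $N+1$ convex programs in $d$ variables, which we assume are solved exactly. For unit prices, step 2 selects the $K$ largest values $\uv_{t,i}$. In general it is a static assortment problem, solvable in polynomial time \citep{rss}.
\end{remark}

\section{Main results}
Assumptions~\ref{as:bounded} and~\ref{as:kappa} are in force throughout. Define
\[
\Gamma:=6\beta d\log(1+S^2T),\qquad A_k:=\chi_k\big[144\,\Gamma+64\beta(1+4\log\chi_k)\big].
\]

\begin{thm}\label{thm:upper}
With probability at least $1-\delta$, Algorithm~\ref{alg:ucb} satisfies
\[
\Reg\le6\sqrt{\Gamma\,\Sigma_T}+
\begin{cases}A_K&\text{for unit prices,}\\ A_1&\text{for arbitrary prices.}\end{cases}
\]
\end{thm}

\begin{corol}\label{cor}
Let $\iota:=\log(e(1+S)T/\delta)$ and $\Sigma_T^*:=\sum_tr_t^*(1-r_t^*)\le T/4$. For unit prices, with probability at least $1-\delta$,
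\[
\Reg=\mathrm{O}\big(d\,\iota\sqrt{\Sigma_T^*}+\chi_K\,d^2\iota^2\big),
\]
with a universal constant. If $\Theta=\Ball$ and some attribute vector has norm one, then $\chi_K\le\max\{1,\sqrt{\kappa/K}\}$.
\end{corol}

The next result shows that $\chi_K$ is the right quantity.

\begin{thm}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $d,K,S,\kappa$ satisfy $\chi_K\ge12$ and $d\ge12\log^3\chi_K$, and let $T\ge1$. There are a finite, time-invariant set of items with unit prices and a convex set $\Theta$, satisfying Assumptions~\ref{as:bounded} and~\ref{as:kappa}, on which every policy has
\[
\sup_{\theta_*\in\Theta}\E\,\Reg\ \ge\ c\,\min\Big\{T,\ d\sqrt T+\frac{\chi_K\,d^2}{\log^5\chi_K}\Big\}.
\]
\end{thm}

In this range of parameters, the minimax regret is therefore $\min\{T,\,d\sqrt T+\chi_Kd^2\}$ at every horizon, up to factors polylogarithmic in $T$, $S$ and $\chi_K$. Taking $\kappa=\infty$ shows that the additive term is $d^2\sqrt{e^S/K}$ when only the norm bound is known. We now describe the main steps. Complete proofs are in the Appendix.

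\subsection{Bounds on prediction error}\label{sec:pred}
A \emph{pair} is an index $(t,i)$ with $t\le T$ and $i\in\Q_t$. Its prediction error is
\[
D_{t,i}:=\max_{\theta\in E_t}|x_{t,i}^\top(\theta-\theta_*)| .
\]
The pair is \emph{narrow} if $D_{t,i}\le1$ and \emph{wide} otherwise. By \emph{weights} we mean nonnegative numbers indexed by pairs that sum to at most one in each round. Weights $w$ are \emph{$k$-admissible} if $w_{t,i}\le\min\{1/k,\uv_{t,i}\}$ for all pairs.

The three lemmas below hold pathwise on $\G$ and under any policy. In particular, the weights may depend on $\theta_*$.

\begin{lemma}\label{lem:wide}
On $\G$, all $k$-admissible weights $w$ satisfy $\sum_{(t,i)\ \mathrm{wide}}\mu_{t,0}w_{t,i}\le A_k$.
\end{lemma}

The first ingredient is a potential inequality that contains no curvature constant.

\begin{lemma}\label{lem:potential}
On $\G$, all weights $q$ satisfy $\sum_{(t,i)}\mu_{t,0}\min\{q_{t,i},v_{t,i}\}\,\psi(D_{t,i})\le\Gamma$.
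\end{lemma}

Applied to the wide pairs, this inequality loses the factor $w_{t,i}/v_{t,i}$, which may be as large as $\kappa/k$. We use it only where this factor is at most $16\chi_k$. Call a pair \emph{hidden} if $w_{t,i}>16\chi_kv_{t,i}$. The hidden pairs are controlled by the reflection argument of Section~\ref{sec:kappa}, which is the main new step.

\begin{lemma}\label{lem:hidden}
On $\G$, all $k$-admissible weights $w$ satisfy
\[
\sum_{(t,i)\ \mathrm{hidden}}\mu_{t,0}w_{t,i}\le64\beta\chi_k(1+4\log\chi_k).
\]
\end{lemma}

\subsection{Regret calculation}
Optimism bounds the regret of round $t$ by $\mu_{t,0}\sum_iw_{t,i}$ for suitable $1$-admissible weights. For unit prices we do better by lowering the optimistic attractions, in the analysis only, to the level of the $K$-th largest one or to their true values, whichever is higher. This preserves optimism and makes the weights $K$-admissible. Lemma~\ref{lem:wide} then handles the wide pairs. Lemma~\ref{lem:potential} and the Cauchy--Schwarz inequality handle the narrow ones. See Appendix~\ref{app:regret}.

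\subsection{Arbitrary prices}\label{sec:prices}
With unequal prices, a single overestimated item can push all cheaper items out of the assortment. This is why Theorem~\ref{thm:upper} gives $\chi_1$ in that case. We recover $\chi_K$ by capping the optimism of each item at $1/K$ and randomizing over revenue targets.

Fix a round and drop the index $t$ from item quantities. For a target $z\in\mathcal Z:=\{0,1/T,\dots,1\}$, give item $i$ the score $s_i:=\uv_i(p_i-z)_+$. Let $\Q(z)$ consist of the $K$ items with the largest positive scores, or of all items with positive scores if there are fewer than $K$. With $\max\emptyset=0$, set
\[
\tau(z):=\min\Big\{\frac1K,\ \max_{j\notin\Q(z)}s_j\Big\},\qquad
w_i(z):=\tau(z)\Big(1-\frac{\lv_i}{\uv_i}\Big),\qquad
B(z):=\sum_{i\in\Q(z)}w_i(z)\le1 .
\]
We credit the platform with the bonus $B(z)$ when nothing is bought. Its expected payoff under $\theta$ is then
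\[
Y(z,\theta):=\sum_{i\in\Q(z)}p_i\,\mu_{t,i}(\Q(z),\theta)+B(z)\,\mu_{t,0}(\Q(z),\theta).
\]
Let $\hat Y(z):=\int Y(z,\theta)\,\nu_t(d\theta)$, where $\nu_t$ is the log-concave distribution on $\Ball$ with density proportional to $e^{-\Loss_t}$. We assume these integrals are computed exactly. Algorithm~\ref{alg:igw} applies inverse gap weighting \citep{al,fr} to logarithmically many targets.

\begin{algorithm}[ht]
\caption{Capped optimism with random targets}\label{alg:igw}
\textbf{Input:} $S$, $K$, $T$. Set $\delta=1/T$, $J=\lceil\log_2T\rceil+1$ and $\gamma=4\sqrt{JT/\beta}$. \textbf{For} $t=1,\dots,T$:
\begin{enumerate}
\item Let $z_0$ maximize $\hat Y$ over $\mathcal Z$, and put $\hat y=\hat Y(z_0)$.
\item For $j\in[J]$, set $z_j=\min\{1,(\lceil T\hat y\rceil+2^{j-1})/T\}$ and $\pi_j=1/\big(J+\gamma(\hat y-\hat Y(z_j))\big)$. Set $\pi_0=1-\sum_{j\in[J]}\pi_j$.
\item Draw $j_t\sim\pi$, offer $\Q_t=\Q(z_{j_t})$, and observe $i_t$.
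\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm:prices}
For arbitrary prices, Algorithm~\ref{alg:igw} satisfies
\[
\E\,\Reg\le10\sqrt{\Gamma T}+2\sqrt{\beta JT}+A_K+4 .
\]
In particular, $\E\,\Reg=\tO(d\sqrt T+\chi_Kd^2)$.
\end{thm}
Unit prices are a special case, so Theorem~\ref{thm:lower} matches this bound as well.

\section{Conclusion and discussion}
Up to logarithmic factors, the additive regret term of the MNL contextual bandit is $\chi_Kd^2$. Linear dependence on $\kappa$ is unavoidable for general parameter sets, but it stops at the level $\sqrt{e^S/K}$. For a ball, which is the usual parameter set, the dependence is at most a square root. Larger assortments reduce the term in both regimes.

Several questions remain. The upper and lower bounds differ by logarithmic factors that include $\log^5\chi_K$, which can be of order $S^5$. The lower bound needs $d\ge12\log^3\chi_K$ and uses a very large catalogue, so it does not determine the rate for small $d$ or small $N$. Finally, for arbitrary prices we obtain the variance-dependent leading term and the additive term $\chi_Kd^2$ with two different algorithms. We do not know whether one algorithm can achieve both.

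\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et al.(2011)]{aps} Y. Abbasi-Yadkori, D. P\'al, C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Abe and Long(1999)]{al} N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}, 1999.
\bibitem[Abeille et al.(2021)]{abeille} M. Abeille, L. Faury, C. Calauz\`enes. Instance-wise minimax-optimal algorithms for logistic bandits. \emph{AISTATS}, 2021.
\bibitem[Agrawal et al.(2023)]{ata} P. Agrawal, T. Tulabandhula, V. Avadhanula. A tractable online learning algorithm for the multinomial logit contextual bandit. \emph{European Journal of Operational Research}, 2023. arXiv:2011.14033.
\bibitem[Agrawal et al.(2019)]{aagz} S. Agrawal, V. Avadhanula, V. Goyal, A. Zeevi. MNL-Bandit: a dynamic learning approach to assortment selection. \emph{Operations Research}, 2019.
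\bibitem[Bae and Lee(2026)]{bl} S. Bae, D. Lee. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161.
\bibitem[Bakhtiari et al.(2025)]{bakh} A. Bakhtiari, A. Ayoub, S. Robertson, D. Janz, C. Szepesv\'ari. Eluder dimension: localise it! \emph{NeurIPS}, 2025. arXiv:2601.09825.
\bibitem[Dong et al.(2019)]{dmv} S. Dong, T. Ma, B. Van Roy. On the performance of Thompson sampling on logistic bandits. \emph{COLT}, 2019.
\bibitem[Faury et al.(2020)]{faury20} L. Faury, M. Abeille, C. Calauz\`enes, O. Fercoq. Improved optimistic algorithms for logistic bandits. \emph{ICML}, 2020.
\bibitem[Faury et al.(2022)]{faury22} L. Faury, M. Abeille, K.-S. Jun, C. Calauz\`enes. Jointly efficient and optimal algorithms for logistic bandits. \emph{AISTATS}, 2022.
\bibitem[Foster and Rakhlin(2020)]{fr} D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
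\bibitem[Frank and Wolfe(1956)]{fw} M. Frank, P. Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 1956.
\bibitem[Han et al.(2025)]{hbz} Y. Han, J. Blanchet, Z. Zhou. Improved confidence regions and optimal algorithms for online and offline linear MNL bandits. \emph{NeurIPS}, 2025.
\bibitem[He et al.(2022)]{he} J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. \emph{NeurIPS}, 2022.
\bibitem[Jun et al.(2021)]{jun} K.-S. Jun, L. Jain, B. Mason, H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. \emph{ICML}, 2021.
\bibitem[Lee and Oh(2024)]{lo24} Joongkyu Lee, M. Oh. Nearly minimax optimal regret for multinomial logistic bandit. \emph{NeurIPS}, 2024. arXiv:2405.09831.
\bibitem[Lee and Oh(2025)]{lo25} Joongkyu Lee, M. Oh. Improved online confidence bounds for multinomial logistic bandits. \emph{ICML}, 2025. arXiv:2502.10020.
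\bibitem[Lee et al.(2024)]{lyj} Junghyun Lee, S.-Y. Yun, K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. \emph{NeurIPS}, 2024.
\bibitem[Liu et al.(2022)]{liu} Q. Liu, A. Chung, C. Szepesv\'ari, C. Jin. When is partially observable reinforcement learning not scary? \emph{COLT}, 2022.
\bibitem[Oh and Iyengar(2021)]{oi} M. Oh, G. Iyengar. Multinomial logit contextual bandits: provable optimality and practicality. \emph{AAAI}, 2021.
\bibitem[Perivier and Goyal(2022)]{pg} N. Perivier, V. Goyal. Dynamic pricing and assortment under a contextual MNL demand. \emph{NeurIPS}, 2022.
\bibitem[Rajaraman et al.(2024)]{raj} N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. \emph{Annals of Statistics}, 2024.
\bibitem[Rusmevichientong et al.(2010)]{rss} P. Rusmevichientong, Z.-J. M. Shen, D. Shmoys. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. \emph{Operations Research}, 2010.
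\bibitem[Zhang and Luo(2024)]{zl} M. Zhang, H. Luo. Contextual multinomial logit bandits with general value functions. \emph{NeurIPS}, 2024.
\bibitem[Zhang(2006)]{tz} T. Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 2006.
\bibitem[Zhang et al.(2026)]{zhsbz} Y. Zhang, Y. Han, H. Shan, J. Blanchet, Z. Zhou. Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Confidence set}\label{app:conf}
The following is the standard likelihood argument \citep{tz,liu}, with explicit constants.

\begin{lemma}\label{lem:conf}
Under any policy, $\Prob(\G)\ge1-\delta$.
\end{lemma}
\begin{proof}
Fix $\theta\in\Ball$. Conditionally on everything before the choice $i_s$, the mean of $\sqrt{\mu_{s,i_s}(\Q_s,\theta)/\mu_{s,i_s}}$ is $1-h_s(\theta)/2\le e^{-h_s(\theta)/2}$. Hence
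\[
\exp\Big\{\tfrac12\Big[\sum_{s<t}h_s(\theta)-\Loss_t(\theta)+\Loss_t(\theta_*)\Big]\Big\}
\]
is a nonnegative supermartingale that starts at one. Take a $1/T$-net of $\Ball$ with at most $(1+2ST)^d$ points. By Ville's inequality and a union bound, with probability at least $1-\delta$ the bracket is at most $\beta-4$ for all $t$ and all net points.

The gradient of $\log\mu_{s,i}(\Q_s,\cdot)$ has norm at most $2$. So if $\|\theta-\theta'\|\le1/T$ and $t\le T$, then $|\Loss_t(\theta)-\Loss_t(\theta')|\le2$. Also $1-h_s(\theta)/2\ge e^{-1/T}(1-h_s(\theta')/2)$, which gives $h_s(\theta)\le h_s(\theta')+2/T$. Therefore
\[
\sum_{s<t}h_s(\theta)\le\Loss_t(\theta)-\Loss_t(\theta_*)+\beta\qquad\text{for all }\theta\in\Ball,\ t\le T .
\]
Taking $\theta=\hat\theta_t$ shows $\theta_*\in E_t$. For $\theta\in E_t$ the right side is at most $2\beta$.
\end{proof}

\subsection{Local information of individual items}
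The next lemma divides the information of one round among the offered items, with no loss in $K$.

\begin{lemma}\label{lem:split}
Fix $t$, $\theta$ and weights $q$. Drop the index $t$ and put $v_i'=\exp(x_i^\top\theta)$. Then
\[
h(\theta)\ \ge\ \mu_0\sum_{i\in\Q}\frac{q_i(\sqrt{v_i'}-\sqrt{v_i})^2}{q_i+v_i'}\ \ge\ \frac{\mu_0}{2}\sum_{i\in\Q}\min\{q_i,v_i\}\,\psi\big(x_i^\top(\theta-\theta_*)\big).
\]
\end{lemma}
\begin{proof}
Let $\epsilon_i=\sqrt{\mu_i(\Q,\theta)}-\sqrt{\mu_i}$. Since $\mu_i=\mu_0v_i$ and $\mu_i(\Q,\theta)=\mu_0(\Q,\theta)v_i'$, we have
$\sqrt{\mu_0}\,(\sqrt{v_i'}-\sqrt{v_i})=\epsilon_i-\sqrt{v_i'}\,\epsilon_0$.
By the Cauchy--Schwarz inequality,
\[
q_i\big(\epsilon_i-\sqrt{v_i'}\,\epsilon_0\big)^2\le(q_i+v_i')(\epsilon_i^2+q_i\epsilon_0^2).
\]
Dividing by $q_i+v_i'$ and summing proves the first inequality, because $\sum_iq_i\le1$.

For the second, put $z=x_i^\top(\theta-\theta_*)$ and $u=\max\{v_i,v_i'\}$. The bound $1-e^{-y}\ge y/(1+y)$ for $y\ge0$ gives $(\sqrt{v_i'}-\sqrt{v_i})^2=u(1-e^{-|z|/2})^2\ge u\psi(z)$. Finally, $q_iu/(q_i+v_i')\ge q_iu/(q_i+u)\ge\min\{q_i,v_i\}/2$.
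\end{proof}

\subsection{Bounds on prediction error}
The first proof combines the elliptical potential argument \citep{aps} with a down-weighting of uncertain observations, similar to that of \citet{he}. Here the down-weighting appears only in the analysis.

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Let $\alpha_{t,i}=\mu_{t,0}\min\{q_{t,i},v_{t,i}\}$, so that $\sum_i\alpha_{t,i}\le1$. Put $\lambda=\beta/(4S^2)$ and define recursively
\[
\W_1=\lambda\mathbf I_d,\qquad b_{t,i}=\sqrt{5\beta}\,\|x_{t,i}\|_{\W_t^{-1}},\qquad
\W_{t+1}=\W_t+\sum_{i\in\Q_t}\frac{\alpha_{t,i}\,x_{t,i}x_{t,i}^\top}{(2+b_{t,i})^2}.
\]
Fix $t$ and $\theta\in E_t$, and let $\xi=\theta-\theta_*$. We claim that $\|\xi\|_{\W_s}^2\le5\beta$ for all $s\le t$. Suppose this holds for all $s'<s$. Then $|x_{s',i}^\top\xi|\le b_{s',i}$ for those rounds, and so
\[
\|\xi\|_{\W_s}^2\le\lambda\|\xi\|^2+\sum_{s'<s}\sum_{i\in\Q_{s'}}\alpha_{s',i}\,\psi(x_{s',i}^\top\xi)\le\beta+2\sum_{s'<t}h_{s'}(\theta)\le5\beta,
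\]
by Lemma~\ref{lem:split} and~\eqref{eq:good}. The claim follows by induction. The case $s=t$ gives $D_{t,i}\le b_{t,i}$.

Next, let
\[
y_t:=\operatorname{tr}\big(\W_t^{-1}(\W_{t+1}-\W_t)\big)=\frac1{5\beta}\sum_{i\in\Q_t}\alpha_{t,i}\psi(b_{t,i})\le\frac1{5\beta}.
\]
Since $y\le(1+y)\log(1+y)$ and $\beta\ge1$, we have $5\beta y_t\le6\beta\log(1+y_t)$. Since $\det(\mathbf I+\mathbf M)\ge1+\operatorname{tr}\mathbf M$ for positive semidefinite $\mathbf M$, we have $1+y_t\le\det\W_{t+1}/\det\W_t$. Finally $\W_{T+1}\preceq(\lambda+T/4)\mathbf I_d$. Hence
\[
\sum_{(t,i)}\alpha_{t,i}\psi(D_{t,i})\le6\beta\log\frac{\det\W_{T+1}}{\det\W_1}\le6\beta d\log\Big(1+\frac{T}{4\lambda}\Big)\le\Gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
Write $\chi=\chi_k$. We may assume that a hidden pair exists. For that pair, $16\chi<w_{t,i}/v_{t,i}\le\min\{\kappa,e^S\}/k$. By~\eqref{eq:chi}, this forces $\chi=\sqrt{e^S/k}$ and $\chi>16$. Put
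\[
L:=2\log\chi=S-\log k,\qquad \eta:=\frac1{32\beta\chi}.
\]
Then $0<L\le S$ and $L/\chi\le(2\log16)/16<0.35$. For each hidden pair define
\[
m_{t,i}:=\mu_{t,0}w_{t,i},\qquad \ell_{t,i}:=-\log w_{t,i},\qquad f_{t,i}(\theta):=x_{t,i}^\top\theta+\ell_{t,i}.
\]
Since $e^{-S}\le v_{t,i}<w_{t,i}\le1/k$, we have $\ell_{t,i}\in[S-L,S]$ and $f_{t,i}(\theta_*)<0$. Since $w_{t,i}\le\uv_{t,i}$, the maximum of $f_{t,i}$ over $E_t$ is nonnegative. The set $E_t$ is convex and contains $\theta_*$, so there is $\theta_{t,i}\in E_t$ with $f_{t,i}(\theta_{t,i})=0$.

\medskip\noindent\emph{Step 1: hidden pairs are close to each other.}
Let $(s,j)$ and $(t,i)$ be hidden. The four vectors
\[
x_{s,j},\qquad-\theta_*/S,\qquad x_{t,i},\qquad-\theta_{t,i}/S
\]
lie in the unit ball, and consecutive ones have inner product at least $1-L/S$. Extend each to a unit vector by giving it a new coordinate of its own. This preserves their mutual inner products, and consecutive extended vectors are at distance at most $\sqrt{2L/S}$. The triangle inequality gives $\|x_{s,j}-x_{t,i}\|^2\le8L/S$ and $1+x_{s,j}^\top\theta_{t,i}/S\le9L/S$. Thus
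\begin{equation}\label{eq:close}
S\|x_{s,j}-x_{t,i}\|^2\le8L,\qquad f_{s,j}(\theta_{t,i})\le9L .
\end{equation}

\medskip\noindent\emph{Step 2: a plausible parameter gives past hidden items low utility.}
Fix a hidden pair $(t,i)$ and write $(x,\ell,\theta)=(x_{t,i},\ell_{t,i},\theta_{t,i})$. Let $\pi$ be any probability distribution on the hidden pairs of rounds before $t$ such that
\begin{equation}\label{eq:spread}
\pi_{s,j}\le\eta\,m_{s,j}\quad\text{for all }(s,j).
\end{equation}
Let $(\bar x,\bar\ell)$ be the mean of $(x_{s,j},\ell_{s,j})$ under $\pi$, and let $\bar f=\bar x^\top\theta+\bar\ell$. We show that
\begin{equation}\label{eq:low}
2\bar f+L\le-1 .
\end{equation}
Regard $y=\exp f_{s,j}(\theta)$ and $y_*=v_{s,j}/w_{s,j}<1/(16\chi)$ as random variables under $\pi$. Apply the first inequality of Lemma~\ref{lem:split} with $q=w$, and use~\eqref{eq:good} and~\eqref{eq:spread}. This gives
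\[
\E_\pi\frac{(\sqrt y-\sqrt{y_*})^2}{1+y}\le\eta\sum_{s<t}h_s(\theta)\le\frac1{16\chi}.
\]
As $y\le2(\sqrt y-\sqrt{y_*})^2+2y_*$, it follows that $\E_\pi[y/(1+y)]\le1/(4\chi)$. Moreover, $\log(1+y)\le y$ and~\eqref{eq:close} give
\[
\log(1+y)\le\frac{y}{1+y}\big(1+\log(1+y)\big)\le(2+9L)\frac y{1+y}.
\]
By Jensen's inequality,
\[
\bar f=\E_\pi\log\frac y{1+y}+\E_\pi\log(1+y)\le-\log(4\chi)+\frac{2+9L}{4\chi}.
\]
Hence $2\bar f+L\le-2\log4+1/16+4.5\cdot0.35<-1$, which is~\eqref{eq:low}.

\medskip\noindent\emph{Step 3: reflection.}
Since $\|x\|\le1$,
\[
\|2\bar x-x\|\le\tfrac12\big(1+\|2\bar x-x\|^2\big)\le1-2\bar x^\top(x-\bar x).
\]
Using $x^\top\theta+\ell=0$, $\|\theta\|\le S$ and $\bar\ell\ge S-L$, we obtain
\[
2\bar f=(2\bar x-x)^\top\theta+2\bar\ell-\ell\ \ge\ -L+2S\bar x^\top(x-\bar x)-(\ell-\bar\ell).
\]
Together with~\eqref{eq:low}, this shows that
\begin{equation}\label{eq:descent}
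2S\bar x^\top(x_{t,i}-\bar x)-(\ell_{t,i}-\bar\ell)\le-1 .
\end{equation}

\medskip\noindent\emph{Step 4: a decreasing potential.}
The left side of~\eqref{eq:descent} is a directional derivative of $\Phi:=S\|\bar x\|^2-\bar\ell$. We follow these directions with small steps, as in the method of \citet{fw}.

Let $m_t\le1$ be the sum of $m_{t,i}$ over the hidden pairs of round $t$. If $\sum_tm_t<1/\eta$, the lemma holds. Otherwise let $t_0$ be the first round with $\sum_{t\le t_0}m_t\ge1/\eta$. This partial sum is at most $2/\eta$. Let $\pi$ be proportional to $m_{s,j}$ on the hidden pairs of rounds $s\le t_0$, so that~\eqref{eq:spread} holds.

In each round $t>t_0$, multiply $\pi$ by $1-\eta m_t$ and give mass $\eta m_{t,i}$ to each hidden pair $(t,i)$. The result is again a probability distribution satisfying~\eqref{eq:spread}. With $(\bar x,\bar\ell)$ denoting the mean before this update, $\Phi$ changes by
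\[
\eta\sum_im_{t,i}\Big[2S\bar x^\top(x_{t,i}-\bar x)-(\ell_{t,i}-\bar\ell)\Big]+S\Big\|\eta\sum_im_{t,i}(x_{t,i}-\bar x)\Big\|^2 .
\]
By~\eqref{eq:descent} and~\eqref{eq:close}, this is at most $-\eta m_t+8L\eta^2m_t^2\le-\tfrac34\eta m_t$, because $8L\eta=L/(4\beta\chi)\le1/4$.

At all times $-\bar x^\top\theta_*\ge S-L\ge0$, so $S-2L\le S\|\bar x\|^2\le S$. Also $\bar\ell\in[S-L,S]$. Thus $\Phi$ stays in $[-2L,L]$, and $\sum_{t>t_0}m_t\le4L/\eta$. In total,
\[
\sum_tm_t\le(2+4L)/\eta=64\beta\chi(1+4\log\chi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wide}]
A wide pair has $\psi(D_{t,i})\ge1/9$. If it is not hidden, then
\[
w_{t,i}\le16\chi_k\min\{w_{t,i},v_{t,i}\}\le144\chi_k\min\{w_{t,i},v_{t,i}\}\,\psi(D_{t,i}).
\]
By Lemma~\ref{lem:potential}, such pairs contribute at most $144\chi_k\Gamma$. Lemma~\ref{lem:hidden} bounds the rest.
\end{proof}

\subsection{Regret calculation}\label{app:regret}
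\begin{lemma}\label{lem:optimism}
Run Algorithm~\ref{alg:ucb}, and fix a round with $\theta_*\in E_t$. There are numbers $\tilde v_i\in[v_{t,i},\uv_{t,i}]$, $i\in\Q_t$, such that $z:=r_t(\Q_t;\tilde v)$ satisfies $z\ge r_t^*$, and $p_{t,i}\ge z$ for all $i\in\Q_t$. For unit prices they can be chosen so that also $(1-z)(\tilde v_i-v_{t,i})\le1/K$.
\end{lemma}
\begin{proof}
Drop the index $t$ from item quantities. For arbitrary prices take $\tilde v=\uv$. By~\eqref{eq:threshold}, $\sum_{i\in\Q}\uv_i(p_i-z)\le z$ for all $\Q\in\A$, with equality at $\Q_t$. Deleting from $\Q_t$ an item with $p_i<z$ would violate this inequality, so there is no such item. For any $\Q\in\A$,
\[
\sum_{i\in\Q}v_i(p_i-z)\le\sum_{i\in\Q:\,p_i\ge z}\uv_i(p_i-z)\le z,
\]
and~\eqref{eq:threshold} gives $r_t(\Q)\le z$.

Now consider unit prices. If $N\le K$, then $\Q_t=[N]$ is optimal and we take $\tilde v=v$. Otherwise $\Q_t$ consists of $K$ items with the largest $\uv_i$. Let $\tau=\min_{i\in\Q_t}\uv_i$ and $\tilde v_i=\max\{v_i,\tau\}$. Every $j\notin\Q_t$ has $v_j\le\tau$, and every $\Q\in\A$ has $|\Q\setminus\Q_t|\le|\Q_t\setminus\Q|$. Hence $\sum_{i\in\Q}v_i\le\sum_{i\in\Q_t}\tilde v_i$, so $z\ge r_t^*$. Finally, $\tilde v_i-v_i\le\tau$ and $1-z\le1/(1+K\tau)$.
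\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We work on $\G$. Let $\tilde v_{t,i}$ and $z_t$ be given by Lemma~\ref{lem:optimism}. A round with $z_t=0$ has no regret. We give its pairs weight zero and omit it from the sums below. In the other rounds put
\[
c_{t,i}=p_{t,i}-z_t\in[0,1],\qquad w_{t,i}=c_{t,i}(\tilde v_{t,i}-v_{t,i}),\qquad q_{t,i}=v_{t,i}c_{t,i}/p_{t,i}.
\]
By~\eqref{eq:threshold}, $\sum_ic_{t,i}\tilde v_{t,i}=z_t\le1$. Hence $w$ is $k$-admissible, with $k=K$ for unit prices and $k=1$ in general. Since $p_{t,i}\ge z_t$, the numbers $q_{t,i}$ are also weights, and $q_{t,i}\le v_{t,i}$. Applying~\eqref{eq:threshold} to $v_t$ gives
\[
r_t^*-r_t(\Q_t)\le z_t-r_t(\Q_t)=\mu_{t,0}\Big(z_t-\sum_{i\in\Q_t}c_{t,i}v_{t,i}\Big)=\mu_{t,0}\sum_{i\in\Q_t}w_{t,i}.
\]
By Lemma~\ref{lem:wide}, the wide pairs contribute at most $A_k$.

For $0\le D\le1$ we have $e^D-1\le2D\le6\sqrt{\psi(D)}$. Since $\tilde v_{t,i}\le v_{t,i}e^{D_{t,i}}$, the narrow pairs contribute at most
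\[
6\sum_{(t,i)}\mu_{t,i}c_{t,i}\sqrt{\psi(D_{t,i})}\le6\Big(\sum_{(t,i)}\mu_{t,i}c_{t,i}p_{t,i}\Big)^{1/2}\Big(\sum_{(t,i)}\mu_{t,0}q_{t,i}\psi(D_{t,i})\Big)^{1/2}.
\]
The first sum on the right is at most $\Sigma_T$, because $c_{t,i}\le p_{t,i}-r_t(\Q_t)$. The second is at most $\Gamma$ by Lemma~\ref{lem:potential}. Lemma~\ref{lem:conf} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For unit prices, $\Sigma_T=\sum_tr_t(\Q_t)(1-r_t(\Q_t))\le\Sigma_T^*+\Reg$. Since $6\sqrt{\Gamma\Reg}\le\Reg/2+18\Gamma$, Theorem~\ref{thm:upper} gives $\Reg\le12\sqrt{\Gamma\Sigma_T^*}+36\Gamma+2A_K$. We have $\beta=\mathrm O(d\iota)$ and $\Gamma=\mathrm O(d^2\iota^2)$. If $\chi_K\le T$, then $\log\chi_K\le\iota$ and the bound follows. Otherwise it follows from $\Reg\le T$.

For the last claim, let $\|x_{t,i}\|=1$. Assumption~\ref{as:kappa} with $\Q=\{i\}$ and $\theta=-Sx_{t,i}$ gives $\kappa\ge e^S$.
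\end{proof}

\subsection{Arbitrary prices}
We use the notation of Section~\ref{sec:prices} and write $Y(z):=Y(z,\theta_*)$.

\begin{lemma}\label{lem:target}
If $\theta_*\in E_t$, then $Y(z)\ge z$ for every $z\in\mathcal Z$ with $z\le r_t^*$.
\end{lemma}
\begin{proof}
Write $\Q,\tau,w_i$ for $\Q(z),\tau(z),w_i(z)$, and put $g_i=v_i(p_i-z)_+\le s_i$. By~\eqref{eq:threshold},
\[
Y(z)-z=\mu_{t,0}(\Q,\theta_*)\Big[\sum_{i\in\Q}(g_i+w_i)-z\Big].
\]
For $i\in\Q$ we have $s_i\ge\tau$, so $g_i=s_iv_i/\uv_i\ge\tau-w_i$. It therefore suffices to show that $\sum_{i\in\Q}\max\{g_i,\tau\}\ge z$.

Note that $\tau>0$ implies $|\Q|=K$. If $\tau=1/K$, the sum is at least $1\ge z$. Otherwise $g_j\le\tau$ for all $j\notin\Q$, and either $\tau=0$ or $|\Q|=K$. In both cases the sum is at least $\sum_{i\in\Q^*}g_i$ for an optimal assortment $\Q^*$. This is at least $z$, by~\eqref{eq:threshold} and $r_t^*\ge z$.
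\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prices}]
The regret of round $t$ equals $[r_t^*-Y(z_{j_t})]+\mu_{t,0}B(z_{j_t})$.

\medskip\noindent\emph{Step 1: the bonuses.}
Let $\tau_t=\tau(z_{j_t})$ and $w_{t,i}=w_i(z_{j_t})$. For $i\in\Q_t$ we have $w_{t,i}\le\tau_t\le\min\{1/K,\uv_{t,i}\}$, so $w$ is $K$-admissible. On $\G$ the wide pairs contribute at most $A_K$ to $\sum_t\mu_{t,0}B(z_{j_t})$.

A narrow pair has $w_{t,i}\le2\tau_tD_{t,i}\le6\tau_t\sqrt{\psi(D_{t,i})}$ and $\tau_t/e\le v_{t,i}$. Apply the Cauchy--Schwarz inequality and Lemma~\ref{lem:potential} with $q_{t,i}=\tau_t/e$. As $\sum_{(t,i)}\mu_{t,0}\tau_t\le T$, the narrow pairs contribute at most $6\sqrt{e\Gamma T}\le10\sqrt{\Gamma T}$. Since $\Prob(\G^c)\le1/T$,
\begin{equation}\label{eq:bonus}
\E\sum_t\mu_{t,0}B(z_{j_t})\le10\sqrt{\Gamma T}+A_K+1 .
\end{equation}

\medskip\noindent\emph{Step 2: the estimation error.}
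Let $\hat\mu_{t,i}=\int\mu_{t,i}(\Q_t,\theta)\,\nu_t(d\theta)$ and $\varepsilon=1/(1+2ST)$. The set $(1-\varepsilon)\theta_*+\varepsilon\Ball$ lies in $\Ball$, has $\nu_1$-measure $\varepsilon^d$, and is within distance $1/T$ of $\theta_*$. Hence
\[
\prod_{t\le T}\hat\mu_{t,i_t}=\int e^{-\Loss_{T+1}}\,d\nu_1\ge\varepsilon^de^{-2}\prod_{t\le T}\mu_{t,i_t}.
\]
Taking logarithms and expectations gives $\E\sum_t\mathrm{KL}(\mu_t\|\hat\mu_t)\le d\log(1+2ST)+2\le\beta/2$. Put $\Delta_t=\sum_{j=0}^J\pi_j(Y(z_j)-\hat Y(z_j))^2$. Payoffs lie in $[0,1]$, so Pinsker's inequality yields $\E\sum_t\Delta_t\le\beta/4$.

\medskip\noindent\emph{Step 3: a single round.}
Suppose $\theta_*\in E_t$. For $j\in[J]$, the AM--GM inequality and the definition of $\pi_j$ give
\[
Y(z_j)-\hat y\le\frac{\gamma\pi_j}4\big(Y(z_j)-\hat Y(z_j)\big)^2+\frac1{\gamma\pi_j}-\big(\hat y-\hat Y(z_j)\big)\le\frac{\gamma\Delta_t}4+\frac J\gamma .
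\]
Let $y'=\lceil T\hat y\rceil/T$. If $r_t^*<y'+1/T$, then $r_t^*-\hat y\le2/T$. Otherwise take the largest $j\ge1$ with $y'+2^{j-1}/T\le r_t^*$. Then $j\le J$, $z_j\le r_t^*$ and $r_t^*-y'\le2(z_j-y')$. By Lemma~\ref{lem:target}, $r_t^*-\hat y\le2(z_j-\hat y)\le2(Y(z_j)-\hat y)$. In both cases,
\[
r_t^*-\hat y\le\frac2T+\frac{\gamma\Delta_t}2+\frac{2J}\gamma .
\]
In addition, $\sum_j\pi_j(\hat y-\hat Y(z_j))\le J/\gamma$ and $\sum_j\pi_j(\hat Y(z_j)-Y(z_j))\le\gamma\Delta_t/4+1/\gamma$. Adding the three bounds,
\[
r_t^*-\sum_{j=0}^J\pi_jY(z_j)\le\frac2T+\frac{3\gamma\Delta_t}4+\frac{4J}\gamma .
\]

The event $\{\theta_*\in E_t\}$ is determined before $j_t$ is drawn. Rounds in which it fails add at most $T\delta=1$ in expectation. Therefore
\[
\E\sum_t[r_t^*-Y(z_{j_t})]\le3+\frac{3\gamma\beta}{16}+\frac{4JT}\gamma\le3+2\sqrt{\beta JT}.
\]
Adding~\eqref{eq:bonus} proves the explicit bound. The order bound follows as in Corollary~\ref{cor}.
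\end{proof}

\subsection{Lower bound}
Both terms of Theorem~\ref{thm:lower} come from one family of instances. The term $d\sqrt T$ follows from Assouad's method, and bounds of this type are known \citep{abeille,lo24}. For the additive term, we stop the process after a fixed number of purchases and show that too little information has arrived by then to locate a good assortment. \citet{raj} use information bounds in a related way for the burn-in cost of ridge bandits.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\chi=\chi_K$. Since $\chi>1$, we have $\chi=\min\{\kappa/K,\sqrt{e^S/K}\}$.

\medskip\noindent\emph{Step 1: the instances.}
Take integers $n\ge1$, $M\ge2$ and a real $a>0$ with
\[
nM+1\le d,\qquad a\le n,\qquad e^a\le\chi/4 .
\]
For a word $u\in[M]^n$, let $\phi(u)\in\mathbb R^{nM}$ have entries $1/\sqrt n$ at the positions $(j,u_j)$, $j\in[n]$, and zeros elsewhere. Then $\rho(u,\omega):=\phi(u)^\top\phi(\omega)$ is the fraction of positions at which $u$ and $\omega$ agree. With $b=a+\log K$, define
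\[
x_u=\frac{\big(\sqrt b,\ \sqrt a\,\phi(u)\big)}{\sqrt{a+b}},\qquad
\theta_\omega=\sqrt{a+b}\,\big(-\sqrt b,\ \sqrt a\,\phi(\omega)\big),
\]
padded with zeros to dimension $d$. The catalogue has $K$ copies of each $x_u$, and $\Theta$ is the convex hull of the $\theta_\omega$.

We have $\|x_u\|=1$ and $\|\theta_\omega\|=2a+\log K\le S$, so Assumption~\ref{as:bounded} holds. Also
\[
\exp(x_u^\top\theta_\omega)=\frac1K\,e^{-a(1-\rho(u,\omega))}.
\]
Thus all attractions lie in $[e^{-a}/K,1/K]$ throughout $\Theta$. It follows that $\mu_0\ge1/2$ and $\mu_i(1-\mu_i)\ge\mu_i\mu_0\ge e^{-a}/(4K)\ge1/\kappa$, so Assumption~\ref{as:kappa} holds.

Draw $\omega$ uniformly and set $\theta_*=\theta_\omega$. It suffices to bound the average regret of deterministic policies. Let $U(\Q,\omega)\le1$ be the total attraction of $\Q$. The optimal revenue is $1/2$, so offering $\Q$ has regret
\begin{equation}\label{eq:gap}
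\frac12-\frac{U}{1+U}\ge\frac{1-U}4 .
\end{equation}
Call two words \emph{neighbors} if they differ in one position. Replacing $\omega$ by a neighbor changes the utility of item $i$ by some $z_i$ with $|z_i|\le a/n\le1$, and $z_0=0$. For any assortment, the two choice distributions therefore satisfy
\begin{equation}\label{eq:kl}
\mathrm{KL}(\mu\|\mu')=\log\sum_i\mu_ie^{z_i}-\sum_i\mu_iz_i\le\sum_i\mu_i(e^{z_i}-1-z_i)\le\frac{a^2}{n^2}(1-\mu_0).
\end{equation}

\medskip\noindent\emph{Step 2: the leading term.}
Take $M=2$, $n=\lfloor(d-1)/2\rfloor$ and $a=\min\{1,n/\sqrt T\}$. This is allowed because $e\le\chi/4$. By~\eqref{eq:kl}, the laws of the full history under neighbors have divergence at most $1/2$, and hence total variation distance at most $1/2$. So any estimate of a coordinate of $\omega$ is wrong with probability at least $1/4$.

For the analysis, complete $\Q_t$ to $K$ items in a fixed way, which can only increase $U$. Let $\hat u$ be the word of a uniformly chosen one of these items. Since $1-e^{-y}\ge y/2$ on $[0,1]$,
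\[
\E[1-U(\Q_t,\omega)]\ge\frac a2\,\E[1-\rho(\hat u,\omega)]\ge\frac a8 .
\]
By~\eqref{eq:gap}, $\E\,\Reg\ge aT/32=\min\{T,n\sqrt T\}/32$.

If $\chi<4e^5$, this already proves the theorem, because $\chi/\log^5\chi$ is then bounded and $\min\{T,d^2\}\le d\sqrt T$. From now on assume $\chi\ge4e^5$.

\medskip\noindent\emph{Step 3: parameters for the additive term.}
Take $a=\log(\chi/4)\ge5$, $M=\lceil a\rceil\le1.2a$ and $n=\lfloor(d-1)/M\rfloor$. From $d\ge12a^3$ we get $n\ge2d/(3a)\ge8a^2$. Define
\[
\zeta=\frac na\ge8a\ge40,\qquad P=\Big\lfloor\frac{\zeta^2}{16a}\Big\rfloor\ge20,\qquad T_0=\Big\lfloor\frac{Pe^{a-3}}4\Big\rfloor,\qquad T_1=\min\{T,T_0\}.
\]
Then $T_0\ge c'd^2\chi/\log^5\chi$ for a universal $c'>0$. Also $\log T_0\le2\log\zeta+a\le\zeta/2$.

\medskip\noindent\emph{Step 4: the information in $P$ purchases.}
Let $T_*$ be the round of the $P$-th purchase, or $T_1$ if that comes first. Let $\Hist$ be the history of assortments and choices through round $T_*$. Under each $\omega$, the mean of $\sum_{t\le T_*}(1-\mu_{t,0})$ is the expected number of purchases through $T_*$, which is at most $P$. By the chain rule and~\eqref{eq:kl}, the laws of $\Hist$ under neighbors have divergence at most $P/\zeta^2$. The coordinates of $\omega$ are independent and the divergence is convex, so the mutual information satisfies
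\[
I(\omega;\Hist)\le\sum_{j=1}^nI(\omega_j;\Hist\mid\omega_{-j})\le\frac{nP}{\zeta^2}\le\frac\zeta{16}.
\]

\medskip\noindent\emph{Step 5: no good assortment is found.}
Call $\Q$ \emph{good} if $U(\Q,\omega)\ge e^{3-a}$. For a fixed $\Q$, Jensen's inequality gives
\[
\E\big[(e^aU(\Q,\omega))^\zeta\big]\le\frac1K\sum_{u\in\Q}\E\,e^{n\rho(u,\omega)}\le\Big(1+\frac{e-1}M\Big)^n\le e^{2\zeta},
\]
where the sum runs over the words of the items in $\Q$. By Markov's inequality, $\Q$ is good with probability at most $e^{-\zeta}$.

Let $F$ be the event that some $\Q_t$ with $t\le T_*$ is good. It is determined by $(\omega,\Hist)$. Under the product of the marginal laws of $\omega$ and $\Hist$, its probability is at most $T_0e^{-\zeta}\le e^{-\zeta/2}$. The data processing inequality then gives $I(\omega;\Hist)\ge\Prob(F)\,\zeta/2-\log2$. Hence
\[
\Prob(F)\le\frac18+\frac{2\log2}{\zeta}\le\frac14 .
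\]
Let $Z$ count the purchases made in rounds $t\le T_1$ whose assortment is not good. Then $\E Z\le T_0e^{3-a}\le P/4$, so $\Prob(Z\ge P)\le1/4$.

With probability at least $1/2$, therefore, $F$ fails and $Z<P$. In that case every purchase through $T_*$ is counted by $Z$, so there are fewer than $P$ of them and $T_*=T_1$. None of the first $T_1$ assortments is then good, and each earns less than $e^{3-a}\le e^{-2}<1/4$. Thus $\E\,\Reg\ge\min\{T,T_0\}/8$.

Choosing whichever of the instances in Steps 2 and 3 gives the larger bound completes the proof.
\end{proof}

\end{document}
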